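# Beyond percolation bounds for community detection on planar grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two communities are hidden on a graph, and each edge reports, correctly with probability $p$, whether its endpoints lie in the same one. A recent theorem makes the percolation of a cluster dynamics necessary for weak recovery. On the triangular grid it excludes $p<0.7192$, while information percolation reaches $0.7947$.

We first give a necessary condition on general graphs with triangles, in terms of a percolation smaller than information percolation. On planar graphs we go further by comparing the model with a self-dual model whose bonds are still noisy. The main tool is an inequality between a reconstruction problem and its dual, valid on every planar graph.

We deduce that weak recovery is impossible for $p\le 0.811$ on the triangular grid, $p\le 0.8674$ on the square grid and $p\le 0.912$ on the hexagonal grid. The first two values lie beyond the limits of the earlier face-by-face comparisons with percolation. All computations can be checked by hand.

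**Keywords:** community detection, weak recovery, percolation, less noisy channels, planar duality, Nishimori line.

## 1 Introduction

A standard way to show that communities cannot be recovered is to reveal some edges exactly and to check that they do not percolate. The manuscript [1] derives such a condition from any cluster dynamics that preserves the Gibbs distribution (Theorem 4.3 there), and shows that triangles give a better bound than edges. We strengthen this condition for the symmetric planted model, to which [1] applies its triangle dynamics.

**Problem setting.** The vertices of a graph $G=(V,E)$ carry independent uniform spins $\sigma_i\in\{-1,+1\}$. For each edge $e=\{i,j\}$ we observe a sign $Y_e$. It equals $\sigma_i\sigma_j$ with probability $p\in[\frac12,1)$, independently over the edges. The task is to estimate $\sigma$ up to a global flip.

**Contributions.**

(i) *Comparison.* We reduce the comparison of observations on a triangle to an inequality between functions of one variable (Prop. 3.2). This gives a sharper percolation condition on general graphs (Theorem 4.1).

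(ii) *Duality.* On any planar graph, a reconstruction problem and its dual cannot both be solved reliably when $(2p-1)^2=0.54$ (Theorem 4.2). Information percolation gives this at $1/2$.

(iii) *Thresholds.* We turn this inequality into a criterion for non-recovery (Theorem 4.4). Our main result, Theorem 4.6, improves the bounds on all three regular planar grids.

**Paper organization.** §2 fixes notation and reviews the known bounds. §3 introduces the noisy bonds. §4 states the results and §5 discusses their scope. The longer proofs are in the Appendix, §6.

## 2 Preliminaries

### 2.1 Information and weak recovery

An observation of *strength* $y\in[0,1]$ of a sign $X$ is $X\xi$, where $\xi$ is an independent sign of mean $\sqrt y$. Strength $1$ reveals $X$ and strength $0$ reveals nothing. The edges of our model have strength
$$x=(2p-1)^2 .$$
The *information* on a random sign $S$ contained in data $\mathcal G$ is $\mathcal I(S\mid\mathcal G)=\mathbb E\big[\mathbb E[S\mid\mathcal G]^2\big]$.

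The *overlap* of an estimator $\tau\in\{-1,+1\}^V$ with $\sigma$ is $\frac12+\frac1{2|V|}\big|\sum_i\tau_i\sigma_i\big|$. Along a sequence of graphs with $|V|\to\infty$, let $\varepsilon^{\max}$ be the supremum of the $\varepsilon$ for which some estimator has overlap at least $\frac12+\frac\varepsilon2$ with probability tending to $1$. *Weak recovery* means $\varepsilon^{\max}>0$. The posterior is the Gibbs distribution of [1], so this is the Gibbs-weak recovery of that paper in the planted model.

Conditioning on $Y$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\Big(\frac1{|V|}\sum_i\tau_i\sigma_i\Big)^2\Big]\le\Big(\frac1{|V|^2}\sum_{i,j}\mathcal I(\sigma_i\sigma_j\mid Y)\Big)^{1/2}.\tag{2.1}$$

For a percolation on these graphs, let $\theta^\delta$ be the fraction of vertices in clusters of size at least $\delta|V|$. As in [1], $\theta^{\max}$ is the infimum of the $\theta$ such that $\lim_{\delta\to0}\limsup\mathbb P[\theta^\delta\ge\theta]=0$.

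### 2.2 Known necessary conditions

Sankararaman and Baccelli [2] showed that bond percolation with parameter $2p-1$ is necessary for weak recovery. The theorem of [1] extends this to $\varepsilon^{\max}\le\theta^{\max}$ for cluster dynamics. On the triangular grid it is combined with the criterion of Chayes and Lei [3], which compares the probabilities of a full and of an empty triangle.

Abbe and Boix-Adserà [4], and independently Polyanskiy and Wu [5], lowered the bond parameter from $2p-1$ to $x$. This is *information percolation*.

Two recent preprints on surface codes refine it on the square grid by treating one face at a time. The first [6] reaches $p=0.8551$. The second [7, Prop. S5.4] gives a closed-form condition, whose constant we have not evaluated. We also recall an unpublished computation that compares one triangle with a random partition and reaches about $0.8094$ on the triangular grid. We believe it is due to L. Hauseux, and have not been able to check it. Remark 4.7 bounds what such face-by-face comparisons can give.

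### 2.3 Comparing observations

Let $W$ be a channel whose input $Z$ takes finitely many values and has law $\mu$. For a real function $f$, put
$$\Gamma_W(\mu,f)=\operatorname{Var}\big(\mathbb E[f(Z)\mid\text{output of }W]\big).$$

**Definition 2.1.** We write $W\preceq W'$ if $\Gamma_W(\mu,f)\le\Gamma_{W'}(\mu,f)$ for all $\mu$ and $f$.

This is the *less noisy* order of Körner and Marton [8] in its $\chi^2$ form [9]. A *mixture* $\sum_k\lambda_kW_k$ chooses $k$ with probability $\lambda_k$ and reports both $k$ and the output of $W_k$. Thus $\Gamma$ is linear under mixtures. The next lemma is the $\chi^2$ form of [5, Theorem 3].

**Lemma 2.2 (Replacement).** *Suppose that some data include the output of a channel $W$ which, given its input $Z$, is independent of $S$ and of the other data. If $W\preceq W'$, replacing $W$ by $W'$ does not decrease the information on $S$. The same holds for countably many independent channels.*

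*Proof.* Condition on the other data $\mathcal G$. Apply the definition to the conditional law of $Z$ and to $f(z)=\mathbb E[S\mid Z=z,\mathcal G]$. For countably many channels, keep finitely many, replace them one at a time, restore the others in their new form, and use martingale convergence. ∎

For one observation of strength $y$ of a sign with mean $r$, direct computation gives $\Gamma=R_y(r)\operatorname{Var}f$, where
$$R_y(r)=\frac{y(1-r^2)}{1-yr^2}=y-y(1-y)\frac{r^2}{1-yr^2}.\tag{2.2}$$
If $y<y'$, then $R_y\le(y/y')R_{y'}$. So strength $y$ is dominated by strength $y'$ with probability $y/y'$ and strength $0$ otherwise. The case $y'=1$ gives information percolation.

## 3 Proposed method

The comparisons of §2.2 replace every noisy edge by exact or absent ones. We will also allow noisy edges of one fixed strength,
$$x_0=0.54 .$$

### 3.1 Triangles and stars

Let $\mathcal Z=\{z\in\{-1,+1\}^3:z_1z_2z_3=1\}$. For a triple of strengths $y=(y_1,y_2,y_3)$ we define two channels with input $Z\in\mathcal Z$.

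- The *triangle* $\triangle(y)$ observes each $Z_k$ with strength $y_k$.
- The *star* $\mathsf Y(y)$ picks uniformly one of the two solutions $X$ of $Z=(X_2X_3,X_1X_3,X_1X_2)$, and observes each $X_k$ with strength $y_k$.

We write $\triangle_x$ and $\mathsf Y_x$ when all three strengths equal $x$.

### 3.2 Six bonds and their duals

A *bond* is a triangle with one of the triples of Tab. 3.1, taken in uniformly random order. We write $\mathsf L_0$ for $\mathsf L$ in the fixed order $(x_0,x_0,0)$.

Put $0^*=1$, $1^*=0$ and $x_0^*=x_0$. The *dual* of $\triangle(y)$ is $\mathsf Y(y^*)$.

**Table 3.1: The bonds.**

| Bond | $\mathsf F$ | $\mathsf O$ | $\mathsf P$ | $\mathsf N$ | $\mathsf M$ | $\mathsf L$ |
|---|---|---|---|---|---|---|
| Strengths | $(1,1,1)$ | $(0,0,0)$ | $(1,0,0)$ | $(x_0,0,0)$ | $(1,x_0,0)$ | $(x_0,x_0,0)$ |
| Dual equivalent to | $\mathsf O$ | $\mathsf F$ | $\mathsf P$ | $\mathsf M$ | $\mathsf N$ | $\mathsf L$ |

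The last row is clear for $\mathsf F$ and $\mathsf O$. For the others, note that $X_3$ is independent of $Z$. Multiplying the first two outputs by $X_3$ then shows that $\mathsf Y(y_1,y_2,1)$ is equivalent to $\triangle(y_2,y_1,0)$. In particular, $\mathsf L_0$ is equivalent to its own dual.

**Definition 3.1.** A mixture of these bonds and $\mathsf L_0$ is *self-dual* if $\mathsf F$ and $\mathsf O$ have the same positive weight, and $\mathsf N$ and $\mathsf M$ have the same weight.

### 3.3 Comparison on one triangle

By continuity, it suffices to check $\preceq$ when $\mu$ has full support on $\mathcal Z$. We may also assume $\mathbb E_\mu f=0$. For a function $\psi$ of $u\in(0,4)$, put
$$\langle\psi\rangle=\sum_{z\in\mathcal Z}\mu(z)f(z)^2\,\psi\big(4\mu(z)\big).$$
We also set $c(u)=2(u-2)_+^2/(4-u)$.

**Proposition 3.2.** *For all such $\mu$ and $f$, and all $x\in(0,1)$,*
$$\Gamma_{\triangle_x}=\langle\psi_x\rangle,\quad\text{where }\ \psi_x(u)=\frac{xu(1+3x-xu)}{(1-x)^2+xu(4-u)},\qquad\text{and}\qquad\Gamma_{\mathsf Y_x}=\Big\langle\frac{x^2u}{1-x+xu}\Big\rangle .$$
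*Moreover $\Gamma_{\mathsf F}=\langle1\rangle$, $\Gamma_{\mathsf O}=0$, and*
$$\begin{aligned}
3\Gamma_{\mathsf P}&\ge\langle u+c\rangle,&
3\Gamma_{\mathsf N}&\ge\big\langle0.54u+0.1458\,u(u-2)_+^2\big\rangle,\\
3\Gamma_{\mathsf L}&\ge\Big\langle\frac{2.15u}{0.568+u}\Big\rangle,\quad&
3\Gamma_{\mathsf M}&\ge\Big\langle1.62+0.46u-\frac{3(u-1)^2}{1+9u}+0.1288\,c\Big\rangle .
\end{aligned}$$

*Proof.* See §6.1. ∎

Since $\langle\cdot\rangle$ is linear and monotone, a pointwise inequality in $u$ now suffices to prove a domination.

**Proposition 3.3.** *The following comparisons hold:*

(a) $\triangle_{0.54}\preceq0.5236\,\mathsf F+0.1236\,\mathsf O+0.1728\,\mathsf P+0.18\,\mathsf N$;

(b) $\mathsf Y_{0.54}\preceq0.1236\,\mathsf F+0.5236\,\mathsf O+0.1728\,\mathsf P+0.18\,\mathsf M$;

(c) $\triangle_{0.387}\preceq0.1565\,(\mathsf F+\mathsf O)+0.087\,\mathsf P+0.3\,(\mathsf N+\mathsf M)$;

(d) $\mathsf Y_{0.679}\preceq0.065\,(\mathsf F+\mathsf O)+0.87\,\mathsf L$.

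*Proof.* See §6.2. ∎

The mixtures in (a) and (b) are dual to each other. Those in (c) and (d) are self-dual.

## 4 Results

### 4.1 A necessary condition on general graphs

Under bond percolation with parameter $x$, a triangle is connected with probability $a=3x^2-2x^3$. It consists of one prescribed edge with probability $b=x(1-x)^2$.

**Theorem 4.1.** *Let $0<x\le\frac12$, and fix a family of edge-disjoint triangles in a finite graph. Independently, open each of these triangles entirely with probability*
$$a-\frac{x^3(1-x)}{(1+x)^2},$$
*open a single edge with probability $b$ for each of its three edges, and otherwise open nothing in it. Open every remaining edge independently with probability $x$. Then, for all vertices $i,j$,*
$$\mathcal I(\sigma_i\sigma_j\mid Y)\le\mathbb P[i\leftrightarrow j].$$
*Along any sequence of such graphs, $(\varepsilon^{\max})^2\le\theta^{\max}$. In particular, this process must percolate for weak recovery to hold.*

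*Proof.* See §6.3. ∎

### 4.2 A duality inequality on planar graphs

Let $G$ be a finite planar multigraph with terminals $s,t$, possibly equal, and strengths $y_e\in\{0,x_0,1\}$. Consider two problems, each with edge signs $X_e$ and a target sign $S$.

- *Primal.* The spins are uniform, $X_{\{i,j\}}=\sigma_i\sigma_j$ and $S=\sigma_s\sigma_t$. Each $X_e$ is observed with strength $y_e$.
- *Dual.* The pair $(X,S)$ is uniform subject to $\prod_{e\ni i}X_e=S^{\mathbf 1_{i=s}+\mathbf 1_{i=t}}$ at every vertex $i$, loops being counted twice. Each $X_e$ is observed with strength $y_e^*$.

These are the two decoding problems of a surface code [10]. Let $I(G)$ and $J(G)$ be the information on $S$ in the primal and the dual problem.

**Theorem 4.2.** $I(G)+J(G)\le2x_0=1.08$.

*Proof.* See §6.4. ∎

The proof uses Euler's formula to find a short cycle or a vertex of low degree, as in star–triangle reductions of planar graphs [11]. It then simplifies both problems at that place, and repeats.

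### 4.3 The three regular grids

Let $\mathbb T$ be the triangular grid, drawn with one edge direction horizontal and a vertex at the origin $o$. Its *cells* are the upward triangles. We number the edges of a cell by direction, the horizontal one being third.

In the *cell model* with channel $W$, the vertices of $\mathbb T$ carry independent uniform spins. Each cell sends its three edge products through an independent copy of $W$. The three grids are cell models:

- the triangular grid has $W=\triangle_x$;
- the square grid has $W=\triangle(x,x,0)$, up to a linear map;
- the hexagonal grid has $W=\mathsf Y_x$, with the spin at the centre of each cell hidden in the channel.

The *patch* $D_K(s)$ is the set of cells with a corner within graph distance $K$ of $s$.

**Definition 4.3.** The channel $W$ *synchronizes* if
$$\lim_{K\to\infty}\ \inf_{s,t\in\mathbb T}\ \mathcal I\big(\sigma_s\sigma_t\mid\text{all outputs, and the inputs of the cells of }D_K(s)\cup D_K(t)\big)=1 .$$

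By Lemma 2.2, if $W\preceq W'$ and $W$ synchronizes, so does $W'$. Write $W^\epsilon=(1-\epsilon)W+\epsilon\,\mathsf O$.

**Theorem 4.4.** *If $W$ is a self-dual mixture and $0<\epsilon<1$, then $W^\epsilon$ does not synchronize.*

*Proof.* See §6.5. ∎

**Proposition 4.5.** *Consider one of the three grids, restricted to the windows $[-n,n]^2$. If its cell channel does not synchronize, then the overlap of every estimator tends to $\frac12$ in probability.*

*Proof.* See §6.6. ∎

**Theorem 4.6 (Main result).** *The overlap of every estimator tends to $\frac12$ in probability, and so weak recovery is impossible, when*

- $p\le0.811$ *on the triangular grid;*
- $p\le0.8674$ *on the square grid;*
- $p\le0.912$ *on the hexagonal grid.*

*Proof.* In the three cases $x<x_1$, where $x_1$ is $0.387$, $0.54$ and $0.679$ respectively. By (2.2), we may replace each edge by one of strength $x_1$ that is present with probability $x/x_1$. Then, with positive probability, no edge of a given cell is present.

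On the triangular grid this gives $\triangle_x\preceq(\triangle_{x_1})^\epsilon$ for some $\epsilon\in(0,1)$. By Prop. 3.3(c), $\triangle_x\preceq W^\epsilon$ with $W$ self-dual. The hexagonal grid is treated in the same way, using Prop. 3.3(d).

On the square grid, for small $\epsilon>0$,
$$\triangle(x,x,0)\preceq(1-3\epsilon)\mathsf L_0+3\epsilon\,\mathsf O\preceq W^\epsilon,\qquad W=(1-2\epsilon)\mathsf L_0+\epsilon(\mathsf F+\mathsf O).$$
Theorem 4.4 and Prop. 4.5 conclude the proof. ∎

**Table 4.1: Lower bounds on the threshold value of $p$, and numerical estimates of it.**

| Grid | Theorem of [1] | Information percolation | Face by face (§2.2) | **Theorem 4.6** | Numerical [12, 13] |
|---|---|---|---|---|---|
| Triangular | 0.7192 | 0.7947 | about 0.8094 | **0.811** | 0.836 |
| Square | 0.75 (edges) | 0.8536 | 0.8551 in [6] | **0.8674** | 0.891 |
| Hexagonal | 0.8264 (edges) | 0.9040 | – | **0.912** | 0.933 |

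**Remark 4.7 (Limits of face-by-face comparisons).** Suppose that $\triangle_x$ is dominated by a channel that reveals the whole triangle with probability $\alpha$, nothing with probability $\alpha'$, and one edge otherwise. Test the domination with $\mu$ uniform on $\mathcal Z$ and $f=Z_1$. Test it again with $\mu$ uniform on $\{z_1=1\}$ and $f=Z_2$. Adding the two inequalities gives
$$\psi_x(1)+\psi_x(2)\le1+\alpha-\alpha'.$$
The non-percolation criterion $\alpha\le\alpha'$ therefore forces $3x^3+3x^2+x\le1$, and so $p<0.8102$.

On an isolated square face, the information between adjacent corners is $(x+x^3-2x^4)/(1-x^4)$. Critical bond percolation connects them with probability $9/16$. Comparing one face with subcritical bond percolation therefore requires $p<0.8631$.

Theorem 4.6 passes both limits.

## 5 Conclusion and discussion

We have sharpened the percolation condition of [1] on general graphs, and replaced it on planar grids by a comparison with self-dual noisy bonds. The new bounds close about 40%, 37% and 28% of the gaps between information percolation and the numerical thresholds. They are not expected to be sharp.

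The results concern the symmetric planted model, whereas the theorem of [1] allows arbitrary weights. Also, because of the square in Theorem 4.1, that theorem improves the threshold condition but need not improve the bound on $\varepsilon^{\max}$ above the threshold.

**Future directions.** Allowing several noisy strengths, or larger reducible configurations, should increase the constant $0.54$. It would also be useful to find a substitute for Theorem 4.2 on non-planar geometric graphs.

## 6 Appendix

### 6.1 Proof of Prop. 3.2

The formulas for $\mathsf F$ and $\mathsf O$ are immediate. For any channel,
$$\Gamma_W=\sum_{y}\frac{\big(\sum_z\mu(z)f(z)W(y\mid z)\big)^2}{\sum_z\mu(z)W(y\mid z)},$$
where the outer sum runs over the outputs.

**Triangle and star.** Put $q=1-p$ and $\lambda=p-q=\sqrt x$. For $z\in\mathcal Z$, the output $z$ of $\triangle_x$ has probability $p^3$ under input $z$ and $pq^2$ under the other inputs. For the output $-z$, these probabilities are $q^3$ and $p^2q$. With $m=\mu(z)$, the two outputs contribute
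$$x\,m^2f(z)^2\Big(\frac{p}{q^2+\lambda m}+\frac{q}{p^2-\lambda m}\Big)=mf(z)^2\psi_x(4m).$$

For the star, the triple of pairwise products of the outputs is a sufficient statistic. It equals $Z$ with probability $(1+3x)/4$, and each other state with probability $(1-x)/4$. The stated formula follows.

**Bonds $\mathsf P$ and $\mathsf N$.** Put $r_k=\mathbb EZ_k$ and $d_k=\mathbb E[f(Z)Z_k]$. Parseval's identity on $\mathcal Z$ gives $\sum_kd_k^2=\langle u\rangle$. For the triple $(y,0,0)$ in random order,
$$3\Gamma=\sum_k\frac{y\,d_k^2}{1-yr_k^2}=y\langle u\rangle+y^2\sum_k\frac{d_k^2r_k^2}{1-yr_k^2}.$$
If no state has mass above $\frac12$, we drop the last sum.

Otherwise, by symmetry, the heavy state is $z_0=(1,1,1)$. Write $u=4\mu(z_0)=2+v$. Then
$$r_k\ge v/2,\qquad\sum_kr_k=1+v,\qquad\sum_kd_k=4\mu(z_0)f(z_0).$$
By convexity, $\sum_kr_k^{-2}\le1+8/v^2$. By Cauchy–Schwarz, the last sum is therefore at least
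$$\frac{(\sum_kd_k)^2}{\sum_k(r_k^{-2}-y)}\ge\mu(z_0)f(z_0)^2\,\frac{4uv^2}{8-(3y-1)v^2}.$$
The final fraction equals $c(u)$ for $y=1$, and is at least $uv^2/2$ for $y=x_0$. This proves both bounds.

**Two observed edges.** For the triple $(y_1,y_2,0)$ in random order, with $y_1,y_2>0$, put $\eta=y_1+y_2+y_1y_2$ and $\zeta=3y_1y_2\le\eta$. We claim that
$$3\Gamma\ge\Big\langle\frac{\eta^2u}{\eta-\zeta+\zeta u}\Big\rangle.\tag{6.1}$$

In the displayed order, with outputs $Y_1,Y_2$, set $m_1=\sqrt{y_1}\,Y_1$, $m_2=\sqrt{y_2}\,Y_2$ and $m_3=m_1m_2$. Permute these definitions for the other orders. Averaging over the order gives, for $\{i,j,k\}=\{1,2,3\}$,
$$3\mathbb E[m_k\mid Z]=\eta Z_k,\qquad3\mathbb E[m_k^2\mid Z]=\eta,\qquad3\mathbb E[m_im_j\mid Z]=\zeta Z_k.$$

Any function on $\mathcal Z$ has the form $h(z)=h_0+\sum_kh_kz_k$. Put $g=\zeta h_0/\eta+\sum_kh_km_k$. Then $3\mathbb E[fg]=\eta\,\mathbb E[fh]$. The AM–GM inequality gives $3\zeta^2\le\eta^3$, and hence
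$$3\mathbb E g^2\le(\eta-\zeta)\sum_{k=0}^3h_k^2+\zeta\,\mathbb Eh^2=\frac14\sum_z\big(\eta-\zeta+4\zeta\mu(z)\big)h(z)^2 .$$
Since $g$ is a function of the output, $\Gamma\ge2\mathbb E[fg]-\mathbb Eg^2$. Optimizing each value $h(z)$ gives (6.1).

For $\mathsf L$ we have $\eta=1.3716$ and $\zeta=0.8748$. Then $\eta^2/\zeta>2.15$ and $(\eta-\zeta)/\zeta<0.568$, which gives the stated bound.

**Bond $\mathsf M$.** Let $\Sigma(y)$ be $3\Gamma$ for the triple $(1,y,0)$ in random order, and put $T=3\Gamma_{\mathsf P}-\langle u\rangle\ge\langle c\rangle$. Conditioning on the exactly observed edge and using (2.2) gives
$$\Sigma(y)=\langle3y+(1-y)u\rangle+(1-y)T-y(1-y)\Lambda(y),\tag{6.2}$$
where
$$\Lambda(y)=\sum_{k,\pm}\frac{r_{k,\pm}^2}{1-yr_{k,\pm}^2}\,\mathbb P[Z_k=\pm1]\operatorname{Var}(f\mid Z_k=\pm1).$$
Here $r_{k,\pm}$ is the mean of another coordinate given $Z_k=\pm1$. Its square does not depend on which coordinate is chosen.

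At $y=\frac34$, (6.1) reads $\Sigma\ge\langle25u/(1+9u)\rangle$. Since $\Lambda$ is non-decreasing, (6.2) gives
$$\Lambda(x_0)\le\Lambda(\tfrac34)\le\Big\langle\frac{12(u-1)^2}{1+9u}\Big\rangle+\frac43T.$$
Insert this in (6.2) at $y=x_0$. The bound follows from $12x_0(1-x_0)\le3$ and $(1-x_0)(1-\frac43x_0)=0.1288$. ∎

### 6.2 Proof of Prop. 3.3

Throughout, $w=u-1$ and $v=u-2$. In each case $\Psi$ is the lower bound for the mixture supplied by Prop. 3.2. All decimals in equalities are exact.

**(a)** Here $\Psi=0.5236+0.09u+0.0576c+0.008748\,uv_+^2$. Also $\psi_{0.54}\le u(2.62-0.54u)/Q$, where $Q=0.3918+u(4-u)$. Put
$$\begin{aligned}
P&=(0.5236+0.09u)Q-u(2.62-0.54u)\\
&=0.00120848-0.007538w+0.1064w^2-0.09w^3\\
&=0.01007048-0.064738v-0.1636v^2-0.09v^3 .
\end{aligned}$$
For $u\le2$ we have $P\ge0.00120848-0.007538w+0.0164w^2$, and this quadratic has negative discriminant.

For $0<v<2$ we have $Q=4.3918-v^2\ge4-v^2$. The last two terms of $\Psi$, multiplied by $Q$, are at least $0.1152v^2(2+v)+0.017v^2(4.3918-v^2)$. Adding $P$ gives at least
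$$0.01-0.065v+v^2(0.141+0.0252v-0.017v^2)\ge0.01-0.065v+0.123v^2>0 .$$

**(b)** Dropping the terms in $c$, we must show that
$$0.2208+0.0852u-\frac{0.18(u-1)^2}{1+9u}-\frac{14.58u}{23+27u}\ge0 .$$
After multiplication by $(1+9u)(23+27u)$, the left side is
$$0.9384+u\,(42.4668-52.0488u+15.8436u^2).$$
The quadratic in parentheses exceeds $-0.3$ everywhere and is positive for $u\ge2$. So the whole expression is positive.

**(c)** Here $\Psi=\Psi_0+0.04188c+0.01458\,uv_+^2$, where
$$\Psi_0=0.3185+0.129u-\frac{0.3(u-1)^2}{1+9u}.$$
Also $\psi_{0.387}\le u(2.161-0.387u)/Q$, where $Q=0.97+u(4-u)$. Put
$$\begin{aligned}
P&=(1+9u)\big(\Psi_0Q-u(2.161-0.387u)\big)\\
&=0.017945+1.400635u-3.86333u^2+3.3315u^3-0.861u^4\\
&=0.241895-1.626685v-4.53833v^2-3.5565v^3-0.861v^4 .
\end{aligned}$$
For $u\le2$ we have $0.017945\ge0.0089u$, so
$$P/u\ge0.016705+0.21667w+0.7485w^2-0.861w^3 .$$
If $w\le0$, drop the cubic term; the remaining quadratic has negative discriminant. If $0\le w\le1$, use $0.21667+0.7485>0.861$.

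For $0<v<2$ we have $Q=4.97-v^2\ge1.2425(4-v^2)$. Hence
$$(1+9u)\,Q\,(\Psi-\Psi_0)\ge v^2(19+9v)(2+v)(0.1765-0.0146v^2).$$
Adding $P$ to the right side gives
$$0.241895-1.626685v+2.16867v^2+v^3g(v),$$
where $g(v)=2.974+0.1727v-0.5402v^2-0.1314v^3$. The function $g$ is concave on $[0,2]$, with $g(0)>g(1)>2.4$ and $g(2)>0$. This settles $1\le v<2$.

For $v\le1$, use $g\ge2.4$ and $v^3\ge v^2/2-v/16$. The expression is then at least $0.2418-1.777v+3.368v^2$, which has negative discriminant.

**(d)** Since $0.321/0.679>0.472$, it suffices to show that
$$0.065+\frac{0.6235u}{0.568+u}-\frac{0.679u}{0.472+u}\ge0 .$$
Over the common denominator, the numerator is $0.0095u^2-0.02378u+0.01742624$. Its discriminant is negative. ∎

### 6.3 Proof of Theorem 4.1

Keep $w=u-1$ and $v=u-2$. The denominator of $\psi_x$ is $Q=(1+x)^2-xv^2$. Expanding gives $Q\,(a+bu-\psi_x)=x^2(1-x)P$, where
$$\begin{aligned}
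P&=x+x^2+(2x-x^2)w+(2-3x)w^2-(1-x)w^3\\
&=1+x+(1-x-x^2)v-v^2-(1-x)v^3 .
\end{aligned}$$
We consider three ranges, using $x\le\frac12$.

- For $0\le w\le1$, we have $P\ge x$ because $2-3x\ge1-x$.
- For $w<0$, we have
$$P-x=(x-|w|)^2+|w|\big(x^2+(1-3x)|w|+(1-x)w^2\big)\ge0.$$
This is clear if $x\le\frac13$. Otherwise $(3x-1)^2\le x^2\le4x^2(1-x)$, so the last quadratic is non-negative.
- For $v>0$, the bound $Q\ge x(4-v^2)$ gives $Qbc\ge x^2(1-x)\cdot2(1-x)v^2(2+v)$. This outweighs the two negative terms of $P$.

In every case
$$a+b(u+c)-\psi_x\ge\frac{x^3(1-x)}{Q}\ge\frac{x^3(1-x)}{(1+x)^2}.$$
By Prop. 3.2, $\triangle_x$ is dominated by the mixture of $\mathsf F$, $\mathsf P$ and $\mathsf O$ described in the theorem.

Apply Lemma 2.2 to the triangles, and with (2.2) to the remaining edges. The observer now knows the products on the open edges and nothing else. The information on $\sigma_i\sigma_j$ is then $\mathbb P[i\leftrightarrow j]$.

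Finally, $|V|^{-2}\sum_{i,j}\mathbf 1_{i\leftrightarrow j}\le(\theta^\delta)^2+\delta$ for every $\delta>0$. With (2.1), this gives $(\varepsilon^{\max})^2\le\theta^{\max}$. ∎

### 6.4 Proof of Theorem 4.2

**Deletion and contraction.** In both problems, $(X,S)$ is uniform on a group. Multiplication by a fixed element of the group changes the observations and the target by known signs. So an exactly observed $X_e$ may be taken equal to $1$.

In the primal problem, setting $X_e=1$ contracts $e$, and not observing $X_e$ deletes it. In the dual problem, setting $X_e=1$ deletes $e$. Not observing $X_e$ replaces the constraints at its endpoints by their product, which contracts $e$.

Thus an edge with $y_e=0$ can be deleted, and one with $y_e=1$ contracted, without changing $I$ or $J$. Both operations preserve planarity.

**Induction.** We use induction on the number of edges, and may assume that all strengths equal $x_0$. If $s=t$, then $(I,J)=(1,0)$. If $s$ and $t$ lie in different components, then $(I,J)=(0,1)$. Otherwise we discard the other components, which are independent of the target. If only one edge remains, then $I=J=x_0$.

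The sign of a loop is constant in the primal problem and independent of everything else in the dual. The reverse holds for the edge at a non-terminal vertex of degree $1$. Such edges can be deleted.

So assume that $G$ is connected and loopless, has at least two edges, and has no non-terminal vertex of degree $1$. In a plane embedding, Euler's formula gives
$$\sum_{\text{vertices}}(4-\text{degree})+\sum_{\text{faces}}(4-\text{length})=8 .$$
The terminals contribute at most $6$. Hence $G$ has a cycle of length $2$ or $3$, or a non-terminal vertex of degree $2$ or $3$. Let $B$ be the set of edges of that cycle or at that vertex.

In one of the two problems, $\prod_{e\in B}X_e=1$; call it the *triangle side*. In the other, the law of $(X,S)$ is invariant under flipping all $X_e$ with $e\in B$; call it the *star side*. The triangle side is the primal problem for a cycle and the dual problem for a vertex.

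*Case $|B|=3$.* The observations on $B$ form the channel $\triangle_{x_0}$ on the triangle side. By the flip invariance, they form $\mathsf Y_{x_0}$ on the star side, with the pairwise products as input.

Draw a triple $y$ from the mixture in Prop. 3.3(a). Give $B$ the strengths $y$ on the triangle side and $y^*$ on the star side. By Tab. 3.1, the star side now receives the mixture in Prop. 3.3(b). By Lemma 2.2, neither $I$ nor $J$ decreases on average.

*Case $|B|=2$.* On the triangle side, one sign is observed twice. The two observations agree with probability $(1+x_0)/2$, independently of the sign, and then amount to one of strength $4x_0/(1+x_0)^2$. Otherwise they carry no information. By (2.2), the pair is dominated by revealing the sign with probability $\pi=2x_0/(1+x_0)<0.702$.

On the star side, the pair amounts to an observation of the product of the two signs, with strength $x_0^2=0.2916<1-\pi$. So, with probability $\pi$, give both edges strength $1$ on the triangle side and $0$ on the star side, and otherwise do the opposite. Again neither information decreases on average.

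In both cases, every outcome is a primal–dual pair of strength assignments in which some edge has strength $0$ or $1$. Deleting or contracting that edge, and applying the induction hypothesis, gives $I+J\le2x_0$ for every outcome. Averaging completes the proof. ∎

### 6.5 Proof of Theorem 4.4

The argument is modelled on the construction of circuits by reflection in planar percolation [14]. Reverse hypercontractivity replaces positive association.

Let $\Xi$ be a countable family of i.i.d. finite-valued variables. Obtain $\Xi'$ by resampling each one independently with probability $\epsilon$. For functions $F,G$ with values in $[0,1]$,
$$\mathbb E[F(\Xi)G(\Xi')]\ge(\mathbb EF\cdot\mathbb EG)^{2/\epsilon}.\tag{6.3}$$

Indeed, for finite families and positive $G$, Mossel, Oleszkiewicz and Sen [15, Corollary 1.11] prove that $\|\mathbb E[G(\Xi')\mid\Xi]\|_{q'}\ge\|G\|_q$ whenever $q'<q<1$ and $1-\epsilon\le(1-q)/(1-q')$. Take $q=\epsilon/2$ and $q'=q/(q-1)$. The reverse Hölder inequality then bounds the left side of (6.3) below by $\|F\|_q\|G\|_q$, and $\|F\|_q\ge(\mathbb EF)^{1/q}$, likewise for $G$. The general case follows by approximation in $L^2$.

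We write $\operatorname{err}(S\mid\mathcal G)=\min_\pm\mathbb P[S=\pm1\mid\mathcal G]$. Its expectation is at most $\frac12(1-\mathcal I(S\mid\mathcal G))$. Suppose, for a contradiction, that $W^\epsilon$ synchronizes.

**Step 1: a twisted dual model.** Draw the strengths $y_e$ from $W$, independently in each cell. Put independent uniform spins $\omega$ on the faces of $\mathbb T$, and let $\phi$ be another uniform sign. Let $\gamma$ be the set of edges on the positive horizontal half-axis. For an edge $e$ between faces $i$ and $j$, observe
$$X_e=\omega_i\omega_j\,\phi^{\mathbf 1_{e\in\gamma}}$$
with strength $y_e^*$. Let $\mathcal G$ be generated by the strengths and these observations. Let $\Xi$ be the family of strengths and noise signs, which is i.i.d. over the cells.

If $S$ is a finite product of the signs $\omega_i$ and $\phi$, then $E_S:=\operatorname{err}(S\mid\mathcal G)$ is a function of $\Xi$ alone. Indeed, with finitely many observed edges, changing the true $(\omega,\phi)$ only translates the posterior. Martingale convergence gives the claim for all edges.

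Suppose that $\phi$ is known. The twist can then be removed, and each cell is a star joining its three neighbouring downward faces. After a half-turn, the downward faces form a copy of $\mathbb T$ whose cells are these triples, with the same numbering of directions. By self-duality, we obtain the cell model with channel $W$. Patches around downward faces refer to this copy.

**Step 2: one of two routes carries the information.** Fix $K$. Take downward faces $i_+$ and $i_-$ centred on the vertical axis, above and below $o$. Put
$$f=\omega_{i_+}\omega_{i_-},\qquad g=f\phi .$$
Let $A$ be the event that all cells of the two patches around $i_+$ and $i_-$ have type $\mathsf O$, so that their dual strengths equal $1$. Until the last paragraph of Step 3, we condition on $A$.

Hide each other cell independently with probability $\epsilon$. Let $\mathcal G'$ be generated by the hiding pattern and the data of the visible cells. Since $W^\epsilon$ synchronizes,
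$$\mathbb E\operatorname{err}(f\mid\mathcal G',\phi)\le\delta_K,$$
where $\delta_K\to0$ and $\delta_K$ does not depend on $i_\pm$.

Let $\alpha,\alpha',\beta,\beta'$ be the probabilities, given $\mathcal G'$, that $(f,g)$ equals $(1,1)$, $(-1,-1)$, $(1,-1)$, $(-1,1)$. The error in guessing $f$ when $\phi=fg$ is also known is
$$\min(\alpha,\alpha')+\min(\beta,\beta')=\min(\alpha+\beta,\ \alpha'+\beta',\ \alpha+\beta',\ \alpha'+\beta).$$
The right side is the smaller of $\operatorname{err}(f\mid\mathcal G')$ and $\operatorname{err}(g\mid\mathcal G')$. Therefore
$$\mathbb E\min\big(\operatorname{err}(f\mid\mathcal G'),\operatorname{err}(g\mid\mathcal G')\big)\le\delta_K.\tag{6.4}$$

**Step 3: both routes carry it.** Multiply the spins of all faces in the upper half-plane by $\phi$. This moves the twist to the negative half-axis and exchanges $f$ and $g$. Reflection in the vertical axis moves the twist back, and preserves $A$ and the law of the strengths. Hence $\mathbb EE_f=\mathbb EE_g$; call this value $m$.

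Let $\mathcal H\supset\mathcal G'$ be generated by $\omega$, $\phi$, the hiding pattern, and the restriction of $\Xi$ to the visible cells. Put $U_f=\mathbb E[E_f\mid\mathcal H]$ and $U_g=\mathbb E[E_g\mid\mathcal H]$. By concavity of the minimum,
$$\operatorname{err}(f\mid\mathcal G')\ge\mathbb E[E_f\mid\mathcal G']=\mathbb E[U_f\mid\mathcal G']\ge\mathbb E[U_fU_g\mid\mathcal G'].$$
The same lower bound holds for $g$. By (6.4) and (6.3),
$$\delta_K\ge\mathbb E[U_fU_g]=\mathbb E[E_f(\Xi)E_g(\Xi')]\ge m^{4/\epsilon}.$$

Since $\phi=fg$, we have $E_\phi\le E_f+E_g$, and so $\mathbb E[E_\phi\mid A]\le2\delta_K^{\epsilon/4}$. Now let $i_\pm$ go to infinity with $K$ fixed. The probability of $A$ stays bounded below, and $E_\phi$ is an $L^1$ limit of functions of finitely many cells. Hence $\mathbb E[E_\phi\mid A]\to\mathbb EE_\phi$. Letting $K\to\infty$ gives $E_\phi=0$ almost surely. In other words, $\mathcal G$ determines $\phi$.

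**Step 4: the contradiction.** Since $W^\epsilon\preceq W$, the channel $W$ synchronizes. Choose $K$ so that the infimum in Definition 4.3 is at least $\frac12$ for $W$. Let $A'$ be the event that all cells of $D_K(o)$ have type $\mathsf F$. It has positive probability.

Let $G_N$ be the ball of radius $N$ around $o$ in $\mathbb T$, with its boundary cycle collapsed to one vertex $t$. Take $s=o$ and keep the random strengths $y_e$.

The primal problem on $G_N$ amounts to revealing all relative spins at distance at least $N$ from $o$. This includes the inputs of any sufficiently distant patch. So $\mathbb E[I(G_N)\mid A']\ge\frac12$.

Face boundaries generate the cycle space of the plane graph $G_N$, and $\gamma$ restricts to a path from $s$ to $t$. So the pair $(X,\phi)$ of Step 1, restricted to the edges of $G_N$, has the law of $(X,S)$ in the dual problem. By Step 3 and martingale convergence, $\mathbb E[J(G_N)\mid A']\to1$.

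For large $N$, the conditional mean of $I(G_N)+J(G_N)$ thus exceeds $1.08$. This contradicts Theorem 4.2. ∎

### 6.6 Proof of Prop. 4.5

Let $Y$ denote all observations on the infinite grid. Let $\sigma'$ be a sample from the posterior, independent of $\sigma$ given $Y$. The field $(\sigma_i\sigma_i')$ is stationary under the translations of $\mathbb T$.

Write $R_U$ for its average over a finite vertex set $U$. By the mean ergodic theorem, $R_U$ converges in $L^2$ to one translation-invariant limit $R$, both along the windows and along the vertex sets of growing patches. On the hexagonal grid, these sets include the cell centres. Moreover,
$$\mathbb ER_U^2=|U|^{-2}\sum_{i,j\in U}\mathcal I(\sigma_i\sigma_j\mid Y).$$
If $\rho:=\mathbb ER^2$ is zero, the conclusion follows from (2.1). It remains to show that $\rho>0$ implies synchronization.

The pair $(\sigma,Y)$ is ergodic, so the invariant variable $\mathbb E[R^2\mid\sigma,Y]$ equals $\rho$. Let $U$ and $U'$ be the vertex sets of $D_K(s)$ and $D_K(t)$, and put
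$$H=\mathbb E[R_UR_{U'}\mid\sigma,Y]=\frac1{|U||U'|}\sum_{i\in U,\,j\in U'}\sigma_i\sigma_j\,\mathbb E[\sigma_i\sigma_j\mid Y].$$
By stationarity, $\mathbb E|H-\rho|\le2\|R_U-R\|_2$, which tends to $0$ as $K\to\infty$, uniformly in $s$ and $t$. Hence $\mathbb P[H>0]\to1$ uniformly.

The variable $\sigma_s\sigma_tH$ is a function of $Y$ and of the relative spins within each patch. Its sign equals $\sigma_s\sigma_t$ whenever $H>0$.

The inputs of the cells of a patch determine the relative spins of its corners. On the hexagonal grid, the relative spin of a cell centre is part of the internal randomness of $\mathsf Y_x$. It adds no information on $\sigma_s\sigma_t$ once the input of that cell is known. So the cell channel synchronizes. ∎

## References

[1] *A higher-order Monte Carlo cluster dynamics for community detection in spatially embedded graphs*, manuscript.

[2] A. Sankararaman and F. Baccelli, *Community detection on Euclidean random graphs*, Proc. ACM-SIAM SODA (2018), pp. 2181–2200.

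[3] L. Chayes and H. K. Lei, *Random cluster models on the triangular lattice*, J. Stat. Phys., 122 (2006), pp. 647–670.

[4] E. Abbe and E. Boix-Adserà, *An information-percolation bound for spin synchronization on general graphs*, Ann. Appl. Probab., 30 (2020), arXiv:1806.03227.

[5] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn., 2 (2020), arXiv:1806.04195.

[6] *Local processing separates communication from data access in modular surface codes*, arXiv:2612.08578.

[7] *Percolation and the communication cost of recovering a monitored surface-code qubit*, arXiv:2612.45418.

[8] J. Körner and K. Marton, *Comparison of two noisy channels*, in Topics in Information Theory, North-Holland, 1977.

[9] A. Makur and Y. Polyanskiy, *Comparison of channels: criteria for domination by a symmetric channel*, IEEE Trans. Inform. Theory, 64 (2018).

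[10] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, *Topological quantum memory*, J. Math. Phys., 43 (2002).

[11] K. Truemper, *On the delta-wye reduction for planar graphs*, J. Graph Theory, 13 (1989).

[12] S. L. A. de Queiroz, *Multicritical point of Ising spin glasses on triangular and honeycomb lattices*, Phys. Rev. B, 73 (2006), arXiv:cond-mat/0510816.

[13] M. Hasenbusch, F. Parisen Toldin, A. Pelissetto, and E. Vicari, *Multicritical Nishimori point in the phase diagram of the ±J Ising model on a square lattice*, Phys. Rev. E, 77 (2008), arXiv:0803.0444.

[14] A. Gandolfi, M. Keane, and L. Russo, *On the uniqueness of the infinite occupied cluster in dependent two-dimensional site percolation*, Ann. Probab., 16 (1988).

[15] E. Mossel, K. Oleszkiewicz, and A. Sen, *On reverse hypercontractivity*, Geom. Funct. Anal., 23 (2013), arXiv:1108.1210.
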